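# SHARP CONVERGENCE BOUNDS FOR DAMPED LEAST SQUARES ITERATIONS WITH APPROXIMATE PSEUDOINVERSES

Claude

*Autonomous unpublished manuscript*

Let $F$ map the ball $S=\{x\in H_1:\|x-x_0\|<\varrho\}$ into $H_2$, where $H_1$ and $H_2$ are real Hilbert spaces. We seek a local minimum point of

$$\varphi(x)=\|F(x)\|^2,\tag{1}$$

and hence a solution of

$$[F'(x)]^*F(x)=0,\tag{2}$$

by the iteration

$$x_{k+1}=x_k-\varepsilon_kA_kF(x_k),\qquad k=0,1,\ldots\tag{3}$$

Here $\varepsilon_k>0$ is a damping parameter and $A_k$ replaces the pseudoinverse $[F'(x_k)]^+$. Throughout the paper $F'(x)$ has closed range and

$$\|F'(x)-F'(y)\|\le L\|x-y\|,\qquad \|[F'(x)]^+\|\le C,\qquad x,y\in S.\tag{4}$$

The derivative need be neither injective nor surjective. Let $P(x)$ be the orthogonal projector onto its range, and put

$$Q(x)=I-P(x),\qquad a(x)=\|P(x)F(x)\|,\qquad b(x)=\|Q(x)F(x)\|,\qquad a_k=a(x_k).$$

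Equation (2) means $a(x)=0$. Fix constants $L_0>0$ and $\beta$ with

$$\|P(x)-P(y)\|\le L_0\|x-y\|,\qquad b(x)\le\beta,\qquad x,y\in S.\tag{5}$$

Any $L_0\ge CL$ will do ([1], Lemma 1). Of the operators $A_k$ we ask that

$$\|P(x_k)F(x_k)-F'(x_k)A_kF(x_k)\|\le\gamma_ka_k,\qquad \gamma_k\le\gamma,\qquad \|A_kF(x_k)\|\le\lambda a_k.\tag{6}$$

Under the operator form of (6), Vaarmann ([1], Theorem 1A) proved that a suitably damped process (3) converges to a solution of (2) when

$$\gamma+N<1,\qquad N=\lambda L_0\beta .$$

That theorem needs $\varrho>\lambda a_0/(1-\gamma-N)$, and its convergence factor is at least $\gamma+N$. So the larger the residual, the more accurate $A_k$ must be.

We show that this trade-off is unnecessary. Put

$$\kappa=CL_0,\qquad \nu=\kappa\beta,\qquad \Lambda=\max\{C,\lambda/(1-\gamma)\},$$

and note that $\nu\le N$ if $\lambda\ge C$. With steps that are short enough while $a_k$ is large, Theorem 2 gives three improvements.

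- The separate conditions $\gamma<1$ and $\nu<1$ replace $\gamma+N<1$. The limit is a local minimum point, and its residual vector does not depend on the choice of $A_k$.
- If $\varepsilon_k\to1/(1+\gamma\nu)$, the asymptotic convergence factor is at most $(\gamma+\nu)/(1+\gamma\nu)$.
- The required radius is an explicit number not exceeding $\Lambda\min\{a_0/(1-\nu),\ a_0+\pi/(2\kappa)\}$. For fixed $\kappa$ it stays bounded as $\nu\to1$.

Behind these statements is Theorem 1, in which a one-sided curvature condition takes the place of $\nu<1$, so that arbitrarily large residuals are admitted. Theorem 3 shows that, in the worst case, the thresholds for $\gamma$ and $\nu$, the factor for each constant damping parameter, and (for $\lambda\ge(1-\gamma)C$) the radii cannot be improved. We make no optimality claim for damping sequences that have no limit.

The semilocal theorems in [2–5] concern the exact pseudoinverse and assume the small-residual inequality $\|[F'(y)]^+Q(x)F(x)\|\le c\|x-y\|$ with $c<1$. The results on inexact Gauss–Newton methods in [6, 7] are local, assume an injective derivative, and tie the accuracy to the residual. Rank-deficient problems are treated locally in [8] under an error bound. The global linear rates in [9] assume a Polyak–Łojasiewicz inequality. Here both the existence of a solution and an inequality of that type are conclusions.

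Several tools are borrowed. The description of the Gauss–Newton method through the curvature of the image of $F$, and its analogy with steepest descent, go back to [10, 11]. For strongly convex functions, the factor in Lemma 5 is known from the work of de Klerk, Glineur and Taylor [12] and Gannot [13] on inexact gradient descent. Our proof of that lemma uses the multipliers of [14]. Lengths of paths are estimated by Łojasiewicz's method (cf. [15]), and the restriction on the steps is of the kind used in [16].

**1.** The curvature condition involves two constants $m\le M$. It requires that, for all $x\in S$ and $v\in H_1$, every limit point as $t\downarrow0$ of

$$\|F'(x)v\|^2+t^{-1}\langle Q(x)F(x),F'(x+tv)v\rangle\quad\text{lies in}\quad\big[\,m\|F'(x)v\|^2,\ M\|F'(x)v\|^2\,\big].\tag{7}$$

If $F''$ exists, the second term tends to $\langle Q(x)F(x),F''(x)(v,v)\rangle$. We begin with a form of the constant rank theorem.

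**Lemma 1.** *Let $z\in S$, let $Y$ be the range of $F'(z)$, and put $u(x)=P(z)(F(x)-F(z))$. Near $z$ we have $F(x)=G(u(x))$, where $G$ is defined near $0$ in $Y$, $G'$ is Lipschitz, and $G'(0)$ is the inclusion of $Y$ in $H_2$. The operators $G'(u(x))$ and $F'(x)$ have the same range. The map $u$ has a local right inverse with Lipschitz derivative which sends $0$ to $z$.*

**Proof.** Let $\Pi$ be the orthogonal projector onto $\ker F'(z)$, and let $\Psi(x)=(u(x),\Pi(x-z))$. Then $\Psi'(z)$ is an isomorphism onto $Y\times\ker F'(z)$. Hence $\Psi$ maps a neighbourhood of $z$ onto a product of balls and has an inverse with Lipschitz derivative. We may assume $\|P(x)-P(z)\|<1$ in this neighbourhood, so that $P(z)$ is injective on the range of $F'(x)$.

The derivative of $F\circ\Psi^{-1}$ with respect to the second variable takes values in that range and is annihilated by $P(z)$. It therefore vanishes. All the assertions follow with $G(u)=F(\Psi^{-1}(u,0))$. ∎

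**Lemma 2.** *Condition (7) always holds with $m=1-\nu$ and $M=1+\nu$. Further, if (7) holds, $x(t)$ is a curve in $S$ with Lipschitz derivative, and $y(t)=F(x(t))$, then for almost all $t$*

$$m\|y'\|^2\le\tfrac12\big(\|y\|^2\big)''-\langle P(x)y,y''\rangle\le M\|y'\|^2.\tag{8}$$

**Proof.** Apply Lemma 1 at $z=x$. It shows that near $x$ the projector $P$ is a Lipschitz function of $u$. Let $v_0=[F'(x)]^+F'(x)v$. Since $u(x+tv)-u(x+tv_0)=O(t^2)$,

$$\|P(x+tv)-P(x)\|\le L_0t\|v_0\|+O(t^2)\le\kappa t\|F'(x)v\|+O(t^2).$$

The first assertion now follows from

$$Q(x)F'(x+tv)v=Q(x)\big(P(x+tv)-P(x)\big)F'(x+tv)v.$$

For the second, $y'$ is Lipschitz, so $y''(t)$ exists almost everywhere. Fix such a $t$ and put $x=x(t)$, $v=x'(t)$. We have $x(t+s)=x+sv+O(s^2)$, $x'(t+s)=v+O(s)$ and $Q(x)F'(x+sv)=O(s)$. Thus

$$Q(x)\big(y'(t+s)-y'(t)\big)=Q(x)F'(x+sv)v+O(s^2).$$

By (7), the number $\|y'\|^2+\langle Q(x)y,y''\rangle$ lies between $m\|y'\|^2$ and $M\|y'\|^2$. This number is the middle term of (8). ∎

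In the rest of this section (7) holds with $m>0$.

**Lemma 3.** *Let $z$ solve (2), and put $f(u)=\frac12(\|G(u)\|^2-\varphi(z))$ with $G$ from Lemma 1. For every $\eta>0$ the functions*

$$f(u)-\tfrac12(m-\eta)\|u\|^2,\qquad \tfrac12(M+\eta)\|u\|^2-f(u)$$

*are convex near $0$. Moreover, $z$ is a local minimum point of $\varphi$, and $F(x)=F(z)$ for all solutions $x$ of (2) near $z$.*

**Proof.** By means of the right inverse in Lemma 1, we can apply (8) to $y(t)=G(u+tv)$. On balls shrinking to $0$ we have, uniformly, $\|y'\|=(1+o(1))\|v\|$, $\|y''\|=O(\|v\|^2)$ and $\|Py\|=o(1)$. This proves the convexity statements.

By the equality of ranges in Lemma 1, a point $x$ near $z$ solves (2) exactly when $\nabla f(u(x))=0$. The function $f$ is strongly convex near $0$ and $\nabla f(0)=0$. So $0$ is its minimum point and its only stationary point there. ∎

Consider the differential equation

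$$x'=-[F'(x)]^+F(x).\tag{9}$$

Its right side is bounded and Lipschitz in $S$, by (4) and the standard bound $\|A^+-B^+\|\le3\max\{\|A^+\|,\|B^+\|\}^2\|A-B\|$ for operators with closed range (cf. [17]). Let $\Omega$ be the set of points whose trajectories exist for all $t\ge0$ and stay in a ball about $x_0$ of radius less than $\varrho$.

**Lemma 4.** *The set $\Omega$ is open and contains every $x$ with $\|x-x_0\|+Ca(x)/m<\varrho$. The trajectory from $x\in\Omega$ converges to a solution $z(x)$ of (2). On each connected component of $\Omega$ the vector $y^*=F(z(x))$ is constant, and $\Delta(x)=\varphi(x)-\|y^*\|^2$ satisfies*

$$0\le\Delta(x)\le a(x)^2/m.\tag{10}$$

*If $\Delta(x)=0$, then $x$ solves (2) and $F(x)=y^*$.*

**Proof.** Along a trajectory, $y=F(x)$ satisfies $y'=-Py$. Hence

$$\|y'\|=a,\qquad\|x'\|\le Ca,\qquad\varphi'=-2a^2,\qquad\langle Py,y''\rangle=-\tfrac12(a^2)'.\tag{11}$$

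Substitution in (8) gives $(a^2)'\le-2ma^2$, so $a(x(t))\le a(x(0))e^{-mt}$. The trajectory from $x$ therefore has length at most $Ca(x)/m$. This proves the criterion for $x\in\Omega$ and the convergence to a solution.

Let $x\in\Omega$ and let $\eta>0$ be small. Choose $t_1$ with

$$\|x(t_1)-z(x)\|+Ca(x(t_1))/m<\eta.$$

By continuous dependence on initial data, the same inequality holds for trajectories starting near $x$. After time $t_1$ they remain within $\eta$ of $z(x)$. Thus $\Omega$ is open and $z$ is continuous. By Lemma 3, $F\circ z$ is locally constant.

Finally, $\Delta(x)=2\int_0^\infty a(x(t))^2\,dt$, which gives the remaining assertions. ∎

**2.** The convergence factor will be

$$q(\varepsilon)=\max\{1-\varepsilon(1-\gamma)m,\ \ \varepsilon(1+\gamma)M-1\}.\tag{12}$$

**Lemma 5.** *Let $0<m<M$, $0<\gamma<1$ and $0<\varepsilon(1+\gamma)M<2$. Let $f$ be continuously differentiable near $0$ in a Hilbert space, with $f(0)=0$ and $\nabla f(0)=0$. Suppose that $f-\frac m2\|\cdot\|^2$ and $\frac M2\|\cdot\|^2-f$ are convex there. If $u_0$ is sufficiently close to $0$ and*

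$$u_1=u_0-\varepsilon(g+e),\qquad g=\nabla f(u_0),\qquad\|e\|\le\gamma\|g\|,$$

*then $f(u_1)\le q(\varepsilon)^2f(u_0)$.*

**Proof.** Write $q=q(\varepsilon)\in[0,1)$. After decreasing $m$ if necessary, we may assume $q=1-\varepsilon(1-\gamma)m$. Put $\Gamma=M-m$, $\psi=f-\frac m2\|\cdot\|^2$ and $p_i=\nabla\psi(u_i)$. Put also $u_*=p_*=0$.

At the point $u_i-(p_i-p_j)/\Gamma$, compare the linear lower bound for $\psi$ based at $u_j$ with the quadratic upper bound based at $u_i$. This gives

$$\psi(u_i)\ge\psi(u_j)+\langle p_j,u_i-u_j\rangle+\|p_i-p_j\|^2/(2\Gamma).$$

Add these inequalities for $(i,j)=(0,1),(*,0),(*,1)$ with weights $q$, $q(1-q)$, $1-q$. With $v=u_1-qu_0$ the result is

$$\psi(u_1)-q^2\psi(u_0)\le\langle p_1,v\rangle-\frac{\|p_1-qp_0\|^2}{2\Gamma}+q(1-q)\Big(\langle p_0,u_0\rangle-\frac{\|p_0\|^2}{\Gamma}\Big).$$

The first two terms on the right total at most $q\langle p_0,v\rangle+\frac\Gamma2\|v\|^2$. Therefore

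$$f(u_1)-q^2f(u_0)\le\frac M2\|v\|^2+q\langle g,v\rangle+q(1-q)\Big(\langle p_0,u_0\rangle-\frac{\|p_0\|^2}{\Gamma}\Big).$$

Let $n=\gamma g+e$. From $mu_0=g-p_0$ we get $v=-\varepsilon(n+(1-\gamma)p_0)$, and the right side becomes

$$\frac M2\|v\|^2-q\varepsilon Z,\qquad Z=\langle g,n\rangle+\frac{(1-\gamma)M}{\Gamma}\|p_0\|^2.$$

The bound on $e$ means $\|n\|^2\le2\gamma\langle g,n\rangle$. By Cauchy's inequality,

$$M\|v\|^2\le\varepsilon^2\big(2\gamma M+(1-\gamma)\Gamma\big)Z=\varepsilon^2\big((1+\gamma)M-(1-\gamma)m\big)Z\le2q\varepsilon Z.\qquad∎$$

To state the restriction on the steps, define for given $\varepsilon,h>0$

$$E=\frac{L\lambda^2\big(11+\varepsilon(3+N)\big)}{2(1-\gamma)},\qquad\sigma(t)=1-\tfrac12t(1+\gamma)M-Eh.$$

**Theorem 1.** *Put $T=a_0/m$, and suppose that*

1° *$F$ satisfies (4), (5) and (7) with $0<m\le M$;*

2° *the operators $A_k$ satisfy (6) with $\gamma<1$;*

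3° *$\varrho>\Lambda T$ and $0<\varepsilon(1+\gamma)M<2$;*

4° *$0<\varepsilon_k\le\varepsilon$, $\varepsilon_ka_k\le h$ and $\sum\varepsilon_k=\infty$, where $h$ is so small that $\sigma(\varepsilon)>0$, $\sigma(\sqrt h)>0$ and*

$$r=\frac{\Lambda T}{\sigma(\sqrt h)}+\frac{\Lambda\sqrt h}{m\,\sigma(\varepsilon)}<\varrho .$$

*(By 3°, every sufficiently small $h$ has these three properties.)*

A. *The sequence (3) stays in $S$ and converges to a local minimum point $x^*$ of $\varphi$ with $\|x^*-x_0\|\le r$. The vector $F(x^*)$ is independent of the choice of $A_k$ and $\varepsilon_k$, and*

$$\|x_k-x^*\|\le\frac{\Lambda a_0}{m\,\sigma(\varepsilon)}\prod_{i=0}^{k-1}\delta_i,\qquad\delta_i=\sqrt{1-2\sigma(\varepsilon)(1-\gamma)m\varepsilon_i}.$$

B. *If in addition $\varepsilon_k\to\varepsilon$ and no iterate solves (2), then*

$$\limsup_{k\to\infty}\frac{\varphi(x_{k+1})-\varphi(x^*)}{\varphi(x_k)-\varphi(x^*)}\le q(\varepsilon)^2,\qquad\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le q(\varepsilon).$$

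*In $q(\varepsilon)$ one may replace $\gamma$ by $\limsup\gamma_k$, and $m,M$ by any better constants for which (7) holds near $x^*$.*

**Proof.** A. By Lemma 4, $x_0\in\Omega$. Let $\Omega_0$ be its component, with the corresponding $y^*$ and $\Delta$. We use a nondecreasing function $\omega$, and $\ell(v)=\int_0^v ds/(2\omega(s))$, such that

$$\omega(v)\ge\sqrt{mv},\qquad a(x)\ge\omega(\Delta(x))\ \text{ in }\Omega_0,\qquad\ell(\Delta(x_0))\le T.\tag{13}$$

By (10), $\omega(v)=\sqrt{mv}$ is such a function. From here on, the value of $T$ enters only through (13). By (10), (11) and (13), the trajectory of (9) from $x\in\Omega_0$ has length at most $C\ell(\Delta(x))$, and

$$\ell(\Delta(x))\le\sqrt{\Delta(x)/m}\le a(x)/m.\tag{14}$$

We first estimate the decrease of $\varphi$ along one step. If $a_k=0$ the process stops, so let $a_k>0$. Put

$$d=A_kF(x_k),\qquad j=F'(x_k)d,\qquad\zeta=\langle F(x_k),j\rangle .$$

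From (6) we obtain

$$(1-\gamma)a_k^2\le\zeta\le(1+\gamma)a_k^2,\qquad\|j\|\le2a_k,\qquad\|j\|^2\le2\zeta-(1-\gamma^2)a_k^2\le(1+\gamma)\zeta .$$

Let $x(t)=x_k-td$ and $y(t)=F(x(t))$, for those $t\in[0,\varepsilon_k]$ with $x(t)\in S$. Put $\tau=L\lambda^2h$. Then $\tau<1$ because $Eh<1$. We have

$$\|y''\|\le L\lambda^2a_k^2,\qquad\|y'\|\le\|j\|+\tau a_k\le3a_k,\qquad\|y'\|^2\le\|j\|^2+5\tau a_k^2,$$

$$a(x(t))\le a_k+L_0t\|d\|\beta+3ta_k\le\big(1+\varepsilon(3+N)\big)a_k .$$

Since $\varepsilon_kM<2$, inequality (8) gives, almost everywhere,

$$\tfrac12\varepsilon_k\big(\|y\|^2\big)''\le\varepsilon_k(1+\gamma)M\zeta+\big(11+\varepsilon(3+N)\big)\tau a_k^2\le2\big(1-\sigma(\varepsilon_k)\big)\zeta .$$

The derivative of $\|y\|^2$ at $0$ is $-2\zeta$. Consequently

$$\varphi(x_k)-\varphi(x(t))\ge2\sigma(\varepsilon_k)t\zeta\ge2\sigma(\varepsilon_k)(1-\gamma)ta_k^2.\tag{15}$$

Write $\ell_k=\ell(\Delta(x_k))$. If $x_k$ and $x(t)$ lie in $\Omega_0$, then (13), (15) and the monotonicity of $\omega$ give

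$$\ell_k-\ell(\Delta(x(t)))\ge\frac{\varphi(x_k)-\varphi(x(t))}{2a_k}\ge\frac{\sigma(\varepsilon_k)}{\Lambda}\|x(t)-x_k\|.\tag{16}$$

Next we show that the polygon $x_0x_1x_2\ldots$ stays in $\Omega_0$. Suppose that it does so up to and including a point $x$. Along this part $\ell(\Delta)$ decreases. While $\ell_k>\sqrt h/m$, (14) gives $a_k>\sqrt h$, so $\varepsilon_k<\sqrt h$ and $\sigma(\varepsilon_k)\ge\sigma(\sqrt h)$. For the later steps we use $\sigma(\varepsilon_k)\ge\sigma(\varepsilon)$. Summing (16) over these two groups of steps, and using $C\le\Lambda$ and $\sigma\le1$, we find

$$\|x-x_0\|+C\ell(\Delta(x))\le r.$$

So the trajectory of (9) from $x$ stays in the closed ball of radius $r$ about $x_0$. By continuous dependence, the same holds for any limit of such points $x$. Such a limit lies in $\Omega$, and hence in $\Omega_0$. Since $\Omega_0$ is open, the polygon never leaves it.

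Now (16) shows that the polygon has finite length. Its limit $x^*$ lies in $\Omega_0$ by the argument just given, and

$$\|x^*-x_0\|\le r,\qquad\|x_k-x^*\|\le\frac{\Lambda}{\sigma(\varepsilon)}\sqrt{\Delta(x_k)/m}.\tag{17}$$

By (10) and (15), $\Delta(x_{k+1})\le\delta_k^2\Delta(x_k)$. This proves the error estimate. Since $\sum\varepsilon_k=\infty$, it also gives $\Delta(x^*)=0$. By Lemmas 3 and 4, $x^*$ is a local minimum point and $F(x^*)=y^*$.

B. Use Lemmas 1 and 3 at $z=x^*$. For large $k$ put $u_k=u(x_k)$ and $w_k=P(x_k)F(x_k)$. Then $u_k\to0$, $2f(u_k)=\Delta(x_k)$, and

$$u_{k+1}-u_k=-\varepsilon_kP(z)F'(x_k)A_kF(x_k)+O(a_k^2),$$

$$\nabla f(u_k)=G'(u_k)^*w_k=P(z)w_k+o(a_k),\qquad\|P(z)w_k\|=(1+o(1))a_k .$$

Together with (6) and $\varepsilon_k\to\varepsilon$, these relations give

$$u_{k+1}=u_k-\varepsilon(\nabla f(u_k)+e_k),\qquad\|e_k\|\le(\gamma_k+o(1))\|\nabla f(u_k)\|.$$

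Apply Lemma 5 with $m-\eta$, $M+\eta$ and $\limsup\gamma_k+\eta$, and let $\eta\to0$. This proves the first inequality, using (7) only near $x^*$. The second follows from (17). ∎

**Remark 1.** No projector has to be computed. The choice

$$\varepsilon_k=\min\big\{\varepsilon,\ (1-\gamma)h/\|F'(x_k)A_kF(x_k)\|\big\}$$

satisfies 4°, and it equals $\varepsilon$ for all large $k$.

**Remark 2.** If $P(x)$ is constant, (7) holds with $m=M=1$. Then $\varepsilon_k\to1$ and $\gamma_k\to0$ give superlinear convergence, as in [1], Theorem 1B.

**Remark 3.** The residual may be large. For $F(x)=(\cos x-c,\ \sin x)$ with $c>0$, the limit in (7) is $v^2c\cos x$. Take $x_0=\pi/10$, $\varrho=\pi/5$ and $A_k=[F'(x_k)]^+$. Theorem 1 applies for every $c$, with $m=c/2$ and $M=c$, although $N\ge c-1$.

**3.** We now return to the constants used in [1]. When $\nu<1$, the radius in Theorem 1 can be reduced.

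**Theorem 2.** *Let (4)–(6) hold with $\gamma<1$ and $\nu<1$. Then Theorem 1 is valid with $m=1-\nu$, $M=1+\nu$ and*

$$T=\max_{0\le t\le a_0}\Big\{a_0-t+\frac1\kappa\arctan\frac{\kappa t}{1-\nu}\Big\}\le\min\Big\{\frac{a_0}{1-\nu},\ a_0+\frac{\pi}{2\kappa}\Big\}.\tag{18}$$

*The factor $q(\varepsilon)$ is smallest at $\varepsilon=1/(1+\gamma\nu)$, where it equals*

$$\frac{\gamma+\nu}{1+\gamma\nu}<1 .$$

**Proof.** Condition (7) follows from Lemma 2. The last assertion is obtained by equating the two terms in (12). It remains to prove $x_0\in\Omega$ and (13) for the new $T$.

Taylor's formula at $\bar x$ gives $Q(\bar x)F(\bar x)=Q(\bar x)F(x)+O(\|\bar x-x\|^2)$. Hence

$$b(\bar x)\le b(x)+L_0a(x)\|\bar x-x\|+O(\|\bar x-x\|^2).$$

By (11), along any trajectory of (9) we therefore have, almost everywhere,

$$|b'|\le\kappa a^2=-\tfrac12\kappa\varphi'.\tag{19}$$

For $0\le c\le\beta$ define $\omega_c\ge0$ and $\ell_c$ by

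$$\omega_c(v)^2=v+c^2-\min\{\beta,\ c+\kappa v/2\}^2,\qquad\ell_c(v)=\int_0^v\frac{ds}{2\omega_c(s)} .$$

The function $\omega_c^2$ vanishes at $0$ and has derivative at least $1-\nu=m$. We claim that

$$\omega_c(v)\le a_0\quad\text{implies}\quad\ell_c(v)\le T.\tag{20}$$

Put $v_1=\min\{v,\,2(\beta-c)/\kappa\}$ and $t=\omega_c(v_1)\le a_0$. On $[0,v_1]$ the function $\chi(s)=1-\kappa c-\kappa^2s/2$ satisfies

$$\chi\ge1-\nu,\qquad\kappa^2\omega_c^2+\chi^2=(1-\kappa c)^2.$$

It follows that $\arctan(\kappa\omega_c/\chi)$ has derivative $\kappa/(2\omega_c)$, and so

$$\ell_c(v_1)\le\frac1\kappa\arctan\frac{\kappa t}{1-\nu}.$$

On $(v_1,v)$ we have $(\omega_c^2)'=1$, so $\ell_c(v)-\ell_c(v_1)=\omega_c(v)-t\le a_0-t$. This proves (20).

Consider the trajectory from $x_0$ on any interval $[0,t_1]$ where it exists. Put $c=b(x(t_1))$ and $v=\varphi-c^2$. Since $v\ge\varphi-\varphi(x(t_1))$, (19) gives $b\le\min\{\beta,c+\kappa v/2\}$ on this interval. Hence

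$$a^2=v+c^2-b^2\ge\omega_c(v)^2 .$$

By (11) and (20), this part of the trajectory has length at most $CT<\varrho$. Thus $x_0\in\Omega$.

Finally, for $x\in\Omega_0$ integrate (19) along the whole trajectory from $x$. With $c=\|y^*\|\le\beta$ we obtain $b(x)\le\min\{\beta,c+\kappa\Delta(x)/2\}$, that is, $a(x)\ge\omega_c(\Delta(x))$. By (20), the function $\omega=\omega_c$ satisfies (13). ∎

**Remark 4.** Suppose $\lambda\ge(1-\gamma)C$. This is a mild restriction, since the operator inequalities of [1] force $\lambda\ge(1-\gamma)\|[F'(x_k)]^+\|$. Then $N\ge(1-\gamma)\nu$, so $\gamma+N<1$ implies

$$\nu<1,\qquad\Lambda T\le\lambda a_0/(1-\gamma-N).$$

In this case every $F$ and every sequence $A_k$ admitted by [1], Theorem 1A, are admitted by Theorem 2, with the damping rule 4°. The nonsingular weight $U$ used in [1] does not change $P(x)$ and can be regarded as part of $A_k$.

**4.** The conditions and estimates above are sharp in the following sense.

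**Theorem 3.** A. *Let $0\le\gamma<1$, $0<m\le M$ and $\varepsilon>0$. There are $F$ and $A_k$ satisfying (4)–(7), with a single solution $x^*$ of (2), such that for $\varepsilon_k=\varepsilon$ and any starting point*

$$\|x_{k+1}-x^*\|=q(\varepsilon)\|x_k-x^*\|$$

*as long as the iterates stay in $S$. In particular, the condition $\varepsilon(1+\gamma)M<2$ cannot be weakened. For $0<\nu<1$, the factor $q(\varepsilon)$ in Theorem 2 cannot be replaced by a smaller function of $\gamma,\nu,\varepsilon$.*

B. *For every $\nu>1$ and $\varrho>0$ there is an $F$ with $C=L=L_0=1$, $\beta=\nu$ and arbitrarily small $a_0$, which satisfies (7) with $m=0$, and for which (2) has no solution in $S$.*

C. *Let $\lambda\ge(1-\gamma)C$. For any values of the constants that enter $\Lambda T$ in Theorem 1 or Theorem 2, there are admissible $F$ and $A_k$ such that, whatever the damping, the process can converge to a solution of (2) only at distance exactly $\Lambda T$ from $x_0$.*

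The condition $\gamma<1$ is also necessary, because $\gamma=1$ allows $A_k=0$.

**Proof.** Let $\Phi$ be a smooth function on an interval with $(\Phi')^2<4\Phi$. Define the plane curve

$$F=\sqrt\Phi\,(\cos\vartheta,\ \sin\vartheta),\qquad\vartheta'=\frac{\sqrt{4\Phi-(\Phi')^2}}{2\Phi}.$$

It has unit speed, so $C=1$, $F''\perp F'$, and any upper bound for $\|F''\|$ serves as $L$ and $L_0$. Differentiating $\|F\|^2=\Phi$ gives

$$[F']^+F=\frac{\Phi'}2,\qquad1+\langle QF,F''\rangle=\frac{\Phi''}2,\qquad b^2=\Phi-\frac{(\Phi')^2}4,\qquad\|F''\|=\frac{|1-\Phi''/2|}{b}.\tag{21}$$

A. Take $\Phi=B+Hx^2$ on a bounded interval containing $0$, where $H\in[m,M]$ and $B$ is large. By (21), condition (7) holds. The operators $A_k=(1\mp\gamma)[F'(x_k)]^+$ satisfy (6) and give

$$x_{k+1}=\big(1-\varepsilon(1\mp\gamma)H\big)x_k .$$

The upper sign with $H=m$ and the lower sign with $H=M$ produce the two terms of (12).

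By (21), $\sup\|F''\|\cdot\sup b\to|1-H|$ as the interval shrinks to $0$. So every $H$ with $|1-H|<\nu$ is admissible in Theorem 2. Letting $H\to1\mp\nu$ proves the last assertion of A.

B. Take $\Phi=1+e^{-x}$ and $x_0>\varrho$. In $S$ we have

$$a=\Phi''/2=e^{-x}/2>0,\qquad1\le b^2\le1+e^{\varrho-x_0},\qquad\|F''\|\le1 .$$

It suffices to take $x_0$ large.

C. We first find a curve whose only stationary point is at distance $CT$ from $x_0$. By scaling $x$ and $F$ we may assume $C=1$, and in the case of Theorem 2 also $\kappa=1$.

For Theorem 1, take $\Phi=B+mx^2$ with $B$ large, and $x_0=a_0/m$.

For Theorem 2, the maximum in (18) is attained at $t=\min\{a_0,\sqrt{\nu(1-\nu)}\}$. Put

$$c=\sqrt{(1-\nu)^2+t^2}\le1,\qquad s=\arctan\frac t{1-\nu}.$$

Let $F(x)=(\cos x-c,\ \sin x)$ on $[0,s]$, and continue $F$ along its tangent lines to the whole real axis. Then $L=L_0=1$. On the arc, $a=c\sin x$ and $0\le b=1-c\cos x\le\nu$. On the two rays $b$ is constant, and $a$ grows at unit rate away from the arc. Thus $0$ is the only stationary point, and $a=a_0$ at $x_0=s+a_0-t=T$.

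In both cases, add a second variable on which $F$ does not depend. Let $A_k$ be $(1-\gamma)$ times the pseudoinverse of the derivative of the curve, multiplied by the vector $(1,\xi)$, where $(1-\gamma)\sqrt{1+\xi^2}=\lambda$. Then (6) holds. All iterates lie on the line through the starting point with direction $(1,\xi)$. This line contains exactly one solution of (2), at distance $T\sqrt{1+\xi^2}=\Lambda T$. ∎

**5.** We apply the results to the Levenberg–Marquardt type process

$$x_{k+1}=x_k-\varepsilon_kD_k[F'(x_k)]^*F(x_k),\tag{22}$$

where $D_k$ approximates the inverse of $B_k=[F'(x_k)]^*F'(x_k)+\alpha_kI$. Theorem 2 of [1] requires both $\alpha_k$ and $\|I-B_kD_k\|/\alpha_k$ to be small in comparison with $1-N$. For self-adjoint $D_k$ neither requirement is needed.

**Theorem 4.** *Let $F$, $m$, $M$ and $T$ be as in Theorem 1 or Theorem 2. Let the $D_k$ be self-adjoint, with $0<\alpha_k\le\alpha$ and $\|I-B_kD_k\|\le\mu<1$. Put*

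$$\eta_-=\frac{1-\mu}{1+\alpha C^2},\qquad\eta_+=1+\mu,$$

*and suppose that $\varrho>CT\eta_+/\eta_-$ and $0<\varepsilon\eta_+M<2$. Let $0<\varepsilon_k\le\varepsilon$, $\varepsilon_k\to\varepsilon$ and $\varepsilon_ka_k\le h$, with $h$ sufficiently small. Then (22) converges to a local minimum point $x^*$ of $\varphi$, and*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\max\{1-\varepsilon\eta_-m,\ \ \varepsilon\eta_+M-1\}<1 .$$

**Proof.** Write $J=F'(x_k)$. The self-adjoint operator $B_k^{1/2}D_kB_k^{1/2}$ is similar to $B_kD_k$. Hence

$$(1-\mu)B_k^{-1}\le D_k\le(1+\mu)B_k^{-1}.$$

On the range of $J$ we have $JJ^*\ge C^{-2}I$, and therefore $\eta_-I\le JD_kJ^*\le\eta_+I$ there. Also $\|D_kB_k\|=\|B_kD_k\|\le\eta_+$, so

$$\|D_kJ^*\|\le\|D_kB_k\|\,\|B_k^{-1}J^*\|\le\eta_+C .$$

Let $\theta=(\eta_++\eta_-)/2$. Then (22) is the process (3) with $A_k=\theta^{-1}D_kJ^*$ and damping parameters $\theta\varepsilon_k$. Condition (6) holds with

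$$\gamma=\frac{\eta_+-\eta_-}{\eta_++\eta_-}<1,\qquad\lambda=\frac{\eta_+C}{\theta}.$$

Since $\theta(1\pm\gamma)=\eta_\pm$ and $\Lambda=C\eta_+/\eta_-$, the assertion follows from Theorems 1 and 2. ∎

**Remark 5.** Theorem 4 covers the inversion-free recursion of [1],

$$D_{k+1}=D_k\sum_{i=0}^{n-1}(I-B_{k+1}D_k)^i,\qquad n\ge2,$$

for any fixed $\alpha_k=\alpha>0$, provided that $D_0$ is self-adjoint and $\|I-B_0D_0\|\le1/4$. The recursion preserves self-adjointness. Let $K=\sup_S\|F'\|$ and take $h$ so small that also $25KLCh\le2\alpha$. If $\|I-B_kD_k\|\le1/4$, then $\|D_k\|\le5/(4\alpha)$ and $\|x_{k+1}-x_k\|\le5Ch/4$, so

$$\|I-B_{k+1}D_k\|\le\tfrac14+2KL\|x_{k+1}-x_k\|\,\|D_k\|\le\tfrac12 .$$

Hence $\|I-B_{k+1}D_{k+1}\|\le2^{-n}\le1/4$. The induction is legitimate because the proof that $x_{k+1}\in S$ uses only $A_0,\ldots,A_k$.

## SUMMARY

Damped least squares iterations with approximate pseudoinverses are studied in Hilbert spaces, for operators whose derivative is Lipschitz and has a uniformly bounded pseudoinverse in a ball. Let $\gamma$ bound the relative error of the approximation, and let $\nu$ be the product of the curvature and residual bounds. If $\gamma<1$, $\nu<1$, the radius of the ball exceeds an explicit value and the steps are sufficiently short, the iteration converges to a local minimum point. With limiting damping $1/(1+\gamma\nu)$, the asymptotic factor is at most $(\gamma+\nu)/(1+\gamma\nu)$. A version with a one-sided curvature condition admits large residuals. Examples show that the two thresholds, the factor for each constant damping parameter and, under a mild restriction on the constants, the radius are sharp in the worst case.
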